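\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assu}[theorem]{Assumption}
\renewcommand\thetheorem{\arabic{section}.\arabic{theorem}}

\newcommand{\A}{\bm{A}} \newcommand{\B}{\bm{B}} \newcommand{\G}{\bm{G}}
\newcommand{\Hm}{\bm{H}} \newcommand{\I}{\bm{I}} \newcommand{\J}{\bm{J}}
\newcommand{\M}{\bm{M}} \newcommand{\N}{\bm{N}} \newcommand{\U}{\bm{U}}
\newcommand{\W}{\bm{W}} \newcommand{\Y}{\bm{Y}} \newcommand{\Z}{\bm{Z}}
\newcommand{\Em}{\bm{E}} \newcommand{\bXi}{\bm{\Xi}}
\newcommand{\bb}{\bm{b}} \newcommand{\bt}{\bm{t}} \newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}} \newcommand{\bh}{\bm{h}} \newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}} \newcommand{\bxi}{\bm{\xi}}
\newcommand{\Xstar}{\bm{X}^\star} \newcommand{\xstar}{\bm{x}^\star}
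\newcommand{\Ustar}{\bm{U}^\star}
\newcommand{\cU}{\mathcal{U}} \newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}} \newcommand{\E}{\mathbb{E}}
\newcommand{\SD}{\mathrm{SD}_2} \newcommand{\eps}{\epsilon}
\newcommand{\Bits}{\mathrm{Bits}}
\newcommand{\jb}[1]{\langle #1\rangle}

\begin{document}

\title{The Exact Communication Cost of Federated Low Rank Column-wise Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The columns of an $n\times q$ matrix of rank $r$ are spread over nodes, each column is seen through $m$ linear measurements, and a server wants the column span to accuracy $\eps$. We show that the best interactive protocol exchanges $(\Gamma+o(1))\log_2(1/\eps)$ bits, for an explicit integer $\Gamma$. This is exact when $n\ge r(m+1)$, and correct to a factor $1+r/(n-m)$ otherwise. It holds at every sample size above the identifiability threshold. If each node holds $\ell\ge r$ columns, too few to solve the problem alone, then $\Gamma$ is $r^2(n-r)^2/(\ell(m-r))$ up to rounding. We also prove a lower bound of order $(nr)^2\log(1/\eps)/(m\ell)$, with absolute constants, for polynomially small $\eps$.
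\end{abstract}

\section{Introduction}
Low rank column-wise sensing (LRCS) is the recovery of a low rank matrix from a few linear measurements of each column. It models dynamic MRI \cite{mri} and the learning of a representation shared by many regression tasks \cite{du}. The alternating gradient descent and minimization (AltGDmin) algorithm \cite{nayer,vaswani} was designed to solve it with little communication: a node sends $nr$ scalars per iteration, and order $\log(1/\eps)$ iterations suffice.

It is natural to ask whether this much communication is needed. The column span has only $r(n-r)$ parameters. The data are noiseless and redundant, so no node is indispensable, and one might hope that each node could send just its share of these parameters. We show that this is impossible, and we find the optimal cost together with its leading constant.

\section{Problem statement, notation, and model}
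\subsection{Problem statement and assumption and notation}
Let $\Xstar=[\xstar_1,\dots,\xstar_q]$ be an $n\times q$ matrix of rank $r$. Let $\Ustar$ be an orthonormal basis of its column span $\cU^\star$. The data of column $k$ are an $m\times n$ matrix $\A_k$ and the vector
\[
\y_k=\A_k\xstar_k .
\]
The columns are partitioned among $L$ nodes, and node $j$ alone holds the data of its $\ell_j$ columns. A server with no data must output an $n\times r$ basis matrix $\U$. We say that it \emph{succeeds} if
\[
\SD(\U,\Ustar):=\|(\I-\U\U^\top)\Ustar\|\le\eps .
\]
Put $d:=n-r$ and $D:=rd$. A column places $m-r$ constraints on $\cU^\star$, which has $D$ parameters.

\begin{assu}\label{assu}
We have $r<m<n$ and $q(m-r)>D$. The $\A_k$ have i.i.d.\ standard Gaussian entries. Independently of them, $\Xstar$ is drawn from a law that has a density on the manifold of rank-$r$ matrices.
\end{assu}

The density is arbitrary. For example, it can be supported on a tiny neighborhood of a well-conditioned, incoherent matrix.

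\subsubsection{Notation}
We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean or Frobenius norm, and $\jb{\bt}:=1+|\bt|$. For a set or a string, $|\cdot|$ is its size. We put $T:=\log_2(1/\eps)$. The letters $c,C$ denote positive constants that change from line to line. They may depend on $n,q,r,m$, the law of $\Xstar$ and the success probability, but never on $\eps$ or the protocol. In Theorem \ref{finite} and Appendix \ref{app_finite} they are absolute.

\subsection{Communication model and review of AltGDmin}
We use the standard coordinator model \cite{vww,ghadiri}. Each node has its own link to the server, and everyone shares a random string. The bits exchanged so far on a link form its \emph{conversation}, and this determines whose turn it is on that link. A node's next bit is a measurable function of its data and its conversation. From all the bits so far, the server decides which link to use next, what to send, and when to stop. Computation and the number of rounds are unlimited.

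The cost of a protocol is the worst-case total number of bits, in both directions. Let $\Bits(\eps,p)$ be the least cost of a protocol that succeeds with probability at least $p$.

AltGDmin \cite{nayer,vaswani} has this form once its scalars are rounded. The server sends its estimate $\U$ to the nodes. Each node fits its columns by least squares and returns an $n\times r$ gradient. With condition number $\kappa$, this moves order $Lnr\kappa^2\log(1/\eps)$ scalars.

\section{New Guarantee}
For an integer $s\ge0$, put $\rho=\min(s,r)$ and
\begin{align*}
\varphi(s)&:=\big(\rho(n-\rho)-s(m-r)\big)_+ ,\\
\varphi^-(s)&:=\big(\rho(n-r)-s(m-r)\big)_+ .
\end{align*}
Call integers $(s_1,\dots,s_L)$ \emph{feasible} if $0\le s_j\le\ell_j$ and $(m-r)\sum_js_j\ge D$. Define
\begin{equation}\label{Gamma}
\Gamma:=D+\min_{\text{feasible}}\ \sum_{j=1}^L\varphi(s_j),
\end{equation}
and define $\Gamma^-$ in the same way from $\varphi^-$. The two functions agree for $s\ge r$. For $s<r$ they equal $s(n-m+r-s)$ and $s(n-m)$. Hence $\Gamma^-\le\Gamma\le(1+\frac{r}{n-m})\Gamma^-$.

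\begin{theorem}\label{main}
Let Assumption \ref{assu} hold and fix $p\in(0,1)$. If
\begin{equation}\label{cond}
m\cdot\min\big(r,\max_j\ell_j\big)\le n-r,
\end{equation}
then, as $\eps\to0$,
\[
\Gamma T-C\log T\ \le\ \Bits(\eps,p)\ \le\ \Gamma T+o(T).
\]
Without \eqref{cond}, the upper bound still holds, and the lower bound holds with $\Gamma^-$ in place of $\Gamma$.
\end{theorem}
\begin{proof}
Sections \ref{sec_lower} and \ref{sec_upper} supply the ingredients, and Appendix \ref{app_main} combines them.
\end{proof}

The error terms in Theorem \ref{main} depend on the dimensions. The next result gives up the sharp constant, and in return applies at polynomial accuracy.

\begin{theorem}\label{finite}
Let every node hold $\ell$ columns, where $r$ divides $\ell$ and $m\ell\le D/2$. Let the $\A_k$ be standard Gaussian and $\eps\le(nq)^{-C}$. Suppose that a protocol succeeds with probability at least $1/2$ for every rank-$r$ matrix $\Xstar$ with $\kappa\le2$ and $\max_k|\xstar_k|^2\le r\|\Xstar\|^2/q$. Then its cost is at least $D^2T/(40m\ell)$.
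\end{theorem}
\begin{proof}
See Appendix \ref{app_finite}.
\end{proof}

\subsection{Discussion}
In \eqref{Gamma}, $D$ is the length of the answer per bit of precision. The term $\varphi(s)$ is an overhead paid for each node that uses $s$ of its columns. Such a node and the server must agree on the span of these columns, which has $\rho(n-\rho)$ parameters. This gives only $s(m-r)$ equations for $\cU^\star$, and the difference is the overhead.

Suppose that every node holds $\ell$ columns, with $\ell(m-r)<D$. Since $\rho(n-\rho)/s$ does not increase with $s$, we have $\varphi(s)\ge s\varphi(\ell)/\ell$ for $s\le\ell$. Comparing with the choice that uses whole nodes gives $\Gamma_0\le\Gamma<\Gamma_0+\varphi(\ell)$, where
\[
\Gamma_0=\begin{cases}
\dfrac{r(n-r)(n-\ell)}{m-r}, & \ell\le r,\\[2ex]
\dfrac{r^2(n-r)^2}{\ell(m-r)}, & \ell\ge r.
\end{cases}
\]
If $\ell\ge r$ and $\ell(m-r)$ divides $D$, the same comparison gives $\Gamma^-=\Gamma=\Gamma_0$, so \eqref{cond} is not needed.

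Three things follow. First, $\Gamma_0$ does not involve $q$, so adding nodes does not reduce the total cost. Second, pooling columns at a node saves almost nothing until $\ell=r$, after which the cost falls as $1/\ell$. Third, let $\lambda:=q(m-r)/D$ be the oversampling ratio. For $\ell\ge r$ we have $\Gamma_0=LD/\lambda$. So an average link must carry $r(n-r)/\lambda$ bits per bit of precision. For well-conditioned matrices, no method can improve on the communication of AltGDmin by more than the order of $\lambda$ times its word length.

Work on LRCS and on shared representations \cite{nayer,vaswani,collins,mllam,ding} gives algorithms, and hence upper bounds. We know of no earlier communication lower bound for LRCS beyond the count $DT$ of the bits in the answer. The lower bounds for distributed optimization and linear algebra in \cite{tl,vww,ak,ghadiri} concern worst-case inputs, and are tight at best up to constant or logarithmic factors. Statistical lower bounds such as \cite{braverman} rely on measurement noise. For noiseless Gaussian equations, \cite{dks} proves a quadratic two-party bound at constant accuracy, and \cite{ssv,openai} relate memory to precision. These results do not give the cost of precision as a function of the amount of data per node.

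Several of our ideas come from earlier work. Ghadiri et al.\ \cite{ghadiri} use the smoothing property of a Radon transform in a communication lower bound. Caillat-Grenier and Romashchenko \cite{cr} turn a spectral bound for an incidence graph into an information inequality, and Lemma \ref{price} is a step of that kind. Our protocol is iterative refinement in which only new digits are sent, as in \cite{ghadiri}, with modular coding in the spirit of \cite{wz}. The new parts are a sharp smoothing bound in which the coefficients of the columns are unknown (Lemma \ref{mixing}), and an argument that adds up the costs of all nodes without loss.

We note three limitations. The exact constant is open when \eqref{cond} fails and $\Gamma^-<\Gamma$. Both directions must be counted: if every nonzero $s_j$ is at least $r$, our protocol sends only $(D+o(1))T$ bits towards the server. Finally, that protocol optimizes bits alone. Its initialization reveals a coarse copy of the data and uses exhaustive search.

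\section{Proof: lower bound}\label{sec_lower}
If some node has $\ell_j(m-r)\ge D$, then $\Gamma=\Gamma^-=D$. Appendix \ref{app_main} treats this case by counting. From Section \ref{sec_mix} to the end of this section, we assume that there is no such node.

To prove both lower bounds at once, put $e_i:=n-2i+1$ if \eqref{cond} holds. Otherwise put $e_i:=d$, and let $\varphi,\Gamma$ stand for $\varphi^-,\Gamma^-$. Then, for $1\le s\le\max_j\ell_j$,
\begin{equation}\label{phi}
\varphi(s)=\sum_{i\le\min(s,r)}e_i-s(m-r)\ \ge\ 1 .
\end{equation}

\subsection{Definitions and preliminaries}\label{sec_prelim}
With probability one, we can write uniquely
\[
\Xstar=\begin{bmatrix}\I_r\\ \Z\end{bmatrix}[\bb_1,\dots,\bb_q],\qquad \Z\in\R^{d\times r}.
\]
Split $\A_k=[\A_k'\ \ \Hm_k]$ after its $r$-th column, and put $\G_k:=\A_k'+\Hm_k\Z$. The data of column $k$ are then
\begin{equation}\label{data}
(\Hm_k,\A_k',\y_k)=(\Hm_k,\ \G_k-\Hm_k\Z,\ \G_k\bb_k).
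\end{equation}
The parameter $\omega:=(\Z,(\Hm_k,\G_k,\bb_k)_k)$ has a density.

Let $\uparrow$ select the first $r$ rows and $\downarrow$ the last $m-r$ rows. Put $\bar\Hm_k:=\Hm_k^\downarrow-\G_k^\downarrow(\G_k^\uparrow)^{-1}\Hm_k^\uparrow$. Thus $\bar\Hm_k\bv=0$ if and only if $\Hm_k\bv$ lies in the range of $\G_k$. Call $\omega$ \emph{generic} if the following hold.
\begin{itemize}
\item[(G1)] Every $\G_k^\uparrow$ is invertible, and any $r$ of the $\bb_k$ are linearly independent.
\item[(G2)] For every $K\subseteq[q]$, the map $\W\mapsto(\bar\Hm_k\W\bb_k)_{k\in K}$ on $\R^{d\times r}$ has rank $\min(|K|(m-r),D)$.
\item[(G3)] If $|K|m\le d$, the rows of all the $\Hm_k$, $k\in K$, are linearly independent.
\end{itemize}

\begin{fact}
The generic set is open and has full measure.
\end{fact}
\begin{proof}
Each condition says that a matrix of rational functions has maximal rank, so one example for each suffices. Only (G2) needs comment. Take $\G_k^\uparrow=\I$, $\G_k^\downarrow=0$, and $\bb_k$ as in (G1). Let the rows of the $\bar\Hm_k$, $k\in K$, run cyclically through the coordinate vectors of $\R^d$. Since $m-r\le d$, no vector repeats within one $k$. Either every vector occurs at most $r$ times or every vector occurs at least $r$ times. A vector that occurs $t$ times contributes $\min(t,r)$ to the rank.
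\end{proof}

Call a law of $\omega$ \emph{regular} if $\Z$ and all the $\Hm_k,\G_k,\bb_k$ are independent, each has a smooth density supported in a closed ball, and the product of these balls consists of generic points.

Choose a compact set of generic points that has probability at least $1-p/2$ and on which the density of $\omega$ is bounded. By compactness, the density on this set is at most $C$ times a finite sum of regular densities. So a protocol that succeeds with probability $p$ also succeeds with probability at least $c$ under one of finitely many regular laws. For the rest of this section we work under that law. We fix the shared randomness so that the success probability is still at least $c$. We denote the cost by $\beta$, and we may assume $\beta\le\Gamma T$.

Let $\cZ$ be the ball that supports $\Z$. For any fixed output, the set of $\Z\in\cZ$ at which it succeeds has diameter at most $C\eps$.

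Let $\pi$ be a complete transcript and $\pi_j$ its conversation on link $j$. Fix a ball that contains all possible data of node $j$. For a string $\tau$, let $g_{j,\tau}$ be the indicator of those data in this ball for which node $j$ replies as in $\tau$. Define
\begin{align*}
f_{j,\tau}(\Z)&:=\E[g_{j,\tau}\mid\Z],\\
w_{j,\tau}&:=\E_{\Hm}\int g_{j,\tau}(\Hm,\A',\y)\,d\A'\,d\y .
\end{align*}
Given $\Z$, the nodes' data are independent. Therefore
\begin{equation}\label{rect}
\Pr(\pi\mid\Z)=\prod_jf_{j,\pi_j}(\Z),\qquad \sum_\pi\prod_jw_{j,\pi_j}\le C .
\end{equation}
The second relation holds because every input, consistent or not, produces exactly one transcript. Also, $\Pr(\pi_j=\tau\mid\Z)\le f_{j,\tau}(\Z)$.

\subsection{New bound on the fine scales of a conversation}\label{sec_mix}
Consider one node, number its columns $1,\dots,\ell$, and drop the indices $j,\tau$. Let $\eta:\R^{m\times r}\to[0,1]$ be smooth and even, equal to $1$ for $|\M|\le1$ and to $0$ for $|\M|\ge2$. Put $\eta_0=\eta$, and $\eta_i(\M)=\eta(2^{-i}\M)-\eta(2^{1-i}\M)$ for $i\ge1$. These functions sum to one.

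A \emph{profile} is a vector $a=(a_k)$ of nonnegative integers, one per column. Let $\Delta_a$ be the Fourier multiplier $\prod_k\eta_{a_k}(\M_k)$, where $\M_k$ is the frequency dual to $\A_k'$. Define
\[
f^a(\Z):=\E[\Delta_ag\mid\Z],\quad
\Phi(a):=\sum_{i\ge1}\varphi\big(\#\{k:a_k\ge i\}\big).
\]
By \eqref{phi}, $\Phi(a)\ge\max_ka_k$. If $a_{(1)}\ge a_{(2)}\ge\cdots$ are the sorted entries of $a$, then \eqref{phi} also gives
\begin{equation}\label{Phi}
\Phi(a)=\sum_{i\le\min(\ell,r)}e_ia_{(i)}-(m-r)\sum_ka_k .
\end{equation}
We need the following small-ball estimate, which is proved in Appendix \ref{app_small}.

\begin{lemma}\label{small}
Fix $\bt_1,\dots,\bt_\ell\in\R^m$, and let $\bt_{(i)}$ be the $i$-th longest. For every $\bXi\in\R^{d\times r}$,
\[
\Pr\Big(\Big|\bXi-\sum_k\Hm_k^\top\bt_k\bb_k^\top\Big|\le1\Big)\le C\!\!\prod_{i\le\min(\ell,r)}\!\!\jb{\bt_{(i)}}^{-e_i}.
\]
\end{lemma}

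Let $\chi_k$ and $p_k$ be the densities of $\G_k$ and $\bb_k$. Take $h\in L^2(\cZ)$. For fixed $\Hm$, let $\mu_h$ be the image of the signed measure $h(\Z)\,d\Z\prod_k\chi_k\,d\G_k\,p_k\,d\bb_k$ under the map \eqref{data} to $(\A',\y)$. Its Fourier transform is
\begin{align*}
\hat\mu_h(\M,\bt)&=\hat h\Big(-\sum_k\Hm_k^\top\M_k\Big)\prod_k\sigma_k(\M_k,\bt_k),\\
\sigma_k(\M,\bt)&:=\int\hat\chi_k(\M+\bt\bb^\top)\,p_k(\bb)\,d\bb .
\end{align*}
The map $\bb\mapsto\bt\bb^\top$ is $|\bt|$ times an isometry, and $\hat\chi_k$ decays rapidly. So $|\sigma_k|\le C\jb{\bt}^{-r}$, and hence
\[
|\sigma_k(\M,\bt)|^2\le C\jb{\bt}^{-r}\int|\hat\chi_k(\M+\bt\bb^\top)|\,p_k(\bb)\,d\bb .
\]
Substituting $\M_k=\Em_k-\bt_k\bb_k^\top$ and using Plancherel's theorem gives
\begin{equation}\label{planch}
\E_{\Hm}\|\Delta_a\mu_h\|_{L^2}^2\le C\int|\hat h|^2\,d\nu_a .
\end{equation}
Here $\nu_a$ is the image, under $\sum_k\Hm_k^\top(\bt_k\bb_k^\top-\Em_k)$, of
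\[
\mathrm{law}(\Hm,\bb)\otimes\prod_k\jb{\bt_k}^{-r}|\hat\chi_k(\Em_k)|\,d\bt_k\,d\Em_k ,
\]
restricted to the set where $\eta_{a_k}(\Em_k-\bt_k\bb_k^\top)\ne0$ for all $k$.

We now bound the $\nu_a$-measure of a unit ball. Fix the $\Em_k$ and put $R=\max_k\jb{\Em_k}$. Since $c\le|\bb_k|\le C$, the restriction forces
\[
2^{a_k}/(CR)\le\jb{\bt_k}\le CR\,2^{a_k}.
\]
The integral of $\jb{\bt_k}^{-r}$ over this range is at most $C(R2^{a_k})^{m-r}$. For fixed $\bt$, the sum $\sum_k\Hm_k^\top\bt_k\bb_k^\top$ must lie in a fixed ball of radius $CR$, which is covered by $CR^D$ unit balls. By Lemma \ref{small}, this has probability at most $CR^C\prod_i2^{-e_ia_{(i)}}$. Every power of $R$ is integrable against $\prod_k|\hat\chi_k|$. By \eqref{Phi}, every unit ball therefore has $\nu_a$-measure at most $C2^{-\Phi(a)}$.

Let $\zeta$ be smooth, compactly supported and equal to one on $\cZ$. From $h=h\zeta$ and the Cauchy--Schwarz inequality, $|\hat h|^2\le C|\hat h|^2*|\hat\zeta|$. As $\hat\zeta$ decays rapidly, the right side of \eqref{planch} is at most $C2^{-\Phi(a)}\|h\|_{L^2}^2$.

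Since $\sum_a2^{-\Phi(a)/2}<\infty$, the measure $\mu_h$ has the square integrable density $\sum_a\Delta_a\mu_h$. Moreover,
\[
\int hf=\E_{\Hm}\int g\,d\mu_h,\qquad \int hf^a=\E_{\Hm}\int g\,\Delta_a\mu_h ,
\]
and $\E_{\Hm}\|g\|^2_{L^2}=w$. Taking the supremum over $h$ yields the following.

\begin{lemma}\label{mixing}
For every node, string and profile,
\[
\int_{\cZ}f^a(\Z)^2\,d\Z\le C\,2^{-\Phi(a)}\,w .
\]
Also, $f=\sum_af^a$ almost everywhere on $\cZ$, with absolute convergence.
\end{lemma}

\subsection{The price of a conversation}
Put $\gamma_a:=\prod_k\frac{1}{(a_k+1)(a_k+2)}$, so that $\sum_a\gamma_a=1$. Call $a$ \emph{dominant} for $(j,\tau,\Z)$ if $f_{j,\tau}^a(\Z)\ge\gamma_af_{j,\tau}(\Z)$. By Lemma \ref{mixing}, a dominant profile exists for almost every $\Z$. By the same lemma, strings with $w_{j,\tau}=0$ occur with probability zero.

Suppose that $a$ is dominant and $f>T^22^{|\tau|-\Phi(a)}\gamma_a^{-3}w$. Then
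\[
f\le\frac{\gamma_a^3\,2^{\Phi(a)}f^2}{T^22^{|\tau|}w}\le\frac{\gamma_a2^{\Phi(a)}(f^a)^2}{T^22^{|\tau|}w}.
\]
Integrate over $\Z$ and apply Lemma \ref{mixing}. The probability that $\pi_j=\tau$ and this happens is at most $C\gamma_a2^{-|\tau|}/T^2$. The sum over $j$, $a$ and $|\tau|\le\Gamma T$ is at most $C/T$.

Next, consider the event that the protocol succeeds and $\prod_j(f_{j,\pi_j}/w_{j,\pi_j})<2^{DT}/T$. By \eqref{rect}, its probability is at most
\[
\frac{2^{DT}}{T}\sum_\pi\prod_jw_{j,\pi_j}\cdot C\eps^D\le\frac CT .
\]
Outside these two events, we multiply the inequalities for the $L$ nodes and use $\sum_j|\pi_j|\le\beta$. This gives the following.

\begin{lemma}\label{price}
Outside an event of probability $C/T$, if the protocol succeeds and $a^j$ is dominant for $(j,\pi_j,\Z)$ for every $j$, then
\[
\beta\ge DT+\sum_j\big(\Phi(a^j)+3\log_2\gamma_{a^j}\big)-C\log T .
\]
\end{lemma}

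\subsection{Enough columns must be used at the finest scale}
Fix profiles $a^1,\dots,a^L$, and write $a_k$ for the entry of column $k$. Fix an integer $T'$ with $C\le T'\le T$. Let $K:=\{k:a_k>T'\}$, and suppose that $D_K:=|K|(m-r)<D$. We bound
\[
Q:=\E\sum_{\pi\text{ succeeds at }\Z}\ \prod_j\big|f^{a^j}_{j,\pi_j}(\Z)\big| .
\]
Partition $\R^{d\times r}$ into cubes of side $2^{-T'}$, and let $\bar\Z$ be the center of the cube that contains $\Z$.

The convolution kernel of $\eta_i$ is bounded in absolute value by $C$ times the probability density proportional to $(1+2^i|\N|)^{-mr-1}$. A shift of size $C2^{-i}$ changes this density by a bounded factor. For $k\notin K$, the shift $\Hm_k(\Z-\bar\Z)$ has size at most $C2^{-a_k}$. So $Q$ is at most $C$ times the probability that the protocol succeeds when it is run on the inputs
\begin{align*}
&(\Hm_k,\ \G_k-\Hm_k\Z+\N_k,\ \G_k\bb_k), && k\in K,\\
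&(\Hm_k,\ \G_k-\Hm_k\bar\Z+\N_k,\ \G_k\bb_k), && k\notin K .
\end{align*}
Here the $\N_k$ are independent of everything else and have the above densities, with $i=a_k$.

Condition on all $\N_k$, on all $\Hm_k$, and on $\G_k,\bb_k$ for $k\notin K$. For $k\in K$, change variables from $(\G_k,\bb_k)$ to $(\A_k',\y_k^\uparrow)$. By (G1), these variables and $\Z$ have a bounded joint density with bounded support. It therefore suffices to fix them as well, and to bound the volume of the set of $\Z$ in the support at which the protocol succeeds.

The inputs now depend on $\Z$ only through $\bar\Z$ and $F(\Z):=(\y_k^\downarrow)_{k\in K}\in\R^{D_K}$, where
\[
\y_k^\downarrow=\G_k^\downarrow(\G_k^\uparrow)^{-1}\y_k^\uparrow,\qquad \G_k=\A_k'+\Hm_k\Z .
\]
The derivative of $F$ is the map in (G2), so it is onto. On the compact support, its smallest singular value is bounded below, and the second derivatives of $F$ are bounded nearby.

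Take a cube that meets the support, and a point in the intersection. Append to $F$ the orthogonal projection onto the kernel of its derivative at this point. As $T'\ge C$, the result is a uniformly bi-Lipschitz map of the cube into $\R^{D_K}\times\R^{D-D_K}$. The first component ranges over a set of diameter $C2^{-T'}$ and determines the output. For each of its values, success confines the second component to a set of diameter $C\eps$. So success occupies volume at most $C2^{-D_KT'}\eps^{D-D_K}$ in the cube. There are at most $C2^{DT'}$ cubes, and $D-D_K\ge1$. We have shown the following.

\begin{lemma}\label{needed}
If $(m-r)\,\#\{k:a_k>T'\}<D$, then $Q\le C2^{T'-T}$.
\end{lemma}

\section{Proof: a matching protocol}\label{sec_upper}
We return to the law in Assumption \ref{assu}, and to $\varphi,\Gamma$ as in \eqref{Gamma}.

\subsection{Initialization}\label{sec_init}
We first check that the data determine $\omega$ almost surely. Fix an $\Xstar$ in which any $r$ columns are independent. An $r$-dimensional subspace $\cU\ne\cU^\star$ contains $t<r$ of the columns. The subspaces that contain $t$ given columns form a family of dimension $(r-t)d$. For each other column, $\y_k\in\A_k\cU$ forces $\A_k$ to have rank at most $r$ on the $(r+1)$-dimensional space $\cU+\R\xstar_k$. This condition has codimension $m-r$. Now
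\[
(q-t)(m-r)>D-td=(r-t)d .
\]
So the tuples $(\A_k)$ for which such a $\cU$ fits the data form a semialgebraic set of positive codimension. Outside it, the data determine $\cU^\star$, and then (G1) determines the $\bb_k$.

Choose a compact set $\mathcal C$ of generic points that are determined by their data, with probability at least $p$. On $\mathcal C$ the map from $\omega$ to the data is continuous and injective, so its inverse is uniformly continuous. The nodes can round their data and send them, and the server can pick any point of $\mathcal C$ with the same rounded data. This gives the following.

\begin{fact}\label{init}
For $\omega\in\mathcal C$, the server can learn $\omega$ to any fixed accuracy with a number of bits that does not depend on $\eps$.
\end{fact}

Suppose that some node has $\ell_j(m-r)\ge D$. By (G2), its own equations have no solution other than $\Z$ in a neighborhood whose size is uniform over $\mathcal C$. The server sends it a coarse estimate, and it returns $\Z$ using $DT+C$ bits. This matches $\Gamma=D$. From now on there is no such node.

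\subsection{The system of equations}
Let $(s_j)$ attain the minimum in \eqref{Gamma}, and ignore the nodes with $s_j=0$. Node $j$ uses $s_j$ of its columns. Their span $\cW_j^\star$ has dimension $\rho_j=\min(s_j,r)$.

By (G1), $\A_k$ is injective on $\cU^\star$. So for a subspace $\cW$ near $\cW_j^\star$, the condition $\y_k\in\A_k\cW$ consists of $m-\rho_j$ smooth equations. A tangent vector to the Grassmannian at $\cW_j^\star$ is a linear map $V_j:\cW_j^\star\to\R^n/\cW_j^\star$. The linearized equations are
\begin{equation}\label{lin}
\A_kV_j\xstar_k\in\A_k\cW_j^\star .
\end{equation}
The node's $s_j(m-\rho_j)$ linearized equations are independent. For $s_j\ge r$ this is (G2). For $s_j<r$, the vectors $V_j\xstar_k$ can be chosen freely, and each $\A_k$ has rank $m$ by (G1) and (G2).

By the implicit function theorem, we can split local coordinates of $\cW$ as $(\bu_j,\bv_j)$ so that the node's equations read $\bv_j=F_j(\bu_j)$. The function $F_j$ is smooth, depends smoothly on the node's data, and can be evaluated by the node. Here
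\[
\dim\bu_j=\rho_j(n-\rho_j)-s_j(m-\rho_j).
\]
The server's unknown $\theta$ consists of local coordinates for the tuples $(\cU,(\cW_j)_j)$ with $\cW_j\subseteq\cU$. Its dimension is $D+\sum_j\rho_j(r-\rho_j)$. Since $(s_j-\rho_j)(r-\rho_j)=0$,
\begin{equation}\label{count}
\dim\theta+\sum_j\dim\bu_j=D+\sum_j\varphi(s_j)=\Gamma .
\end{equation}

The true value $\theta^\star$ solves the equations $\bv_j(\theta)-F_j(\bu_j(\theta))=0$. We claim that their Jacobian at $\theta^\star$ is injective. A tangent vector consists of a map $V:\cU^\star\to\R^n/\cU^\star$, together with maps $V_j$ that agree with $V$ on $\cW_j^\star$ modulo $\cU^\star$. If \eqref{lin} holds, then $\A_kV\xstar_k\in\A_k\cU^\star$ for every column in use. Feasibility and (G2) give $V=0$. Hence $V_j\xstar_k\in\cU^\star/\cW_j^\star$. As $\A_k$ is injective on $\cU^\star$, \eqref{lin} now gives $V_j\xstar_k=0$. These columns span $\cW_j^\star$, so $V_j=0$.

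We can therefore select $\dim\theta$ of the equations, written $\Psi(\theta)=0$, whose Jacobian $\J$ at $\theta^\star$ is invertible. All of these choices stay valid, with uniform bounds, in a neighborhood of $\omega$. Finitely many such neighborhoods cover $\mathcal C$. By Fact \ref{init}, the server can find one that contains $\omega$ and announce it.

\subsection{Iterations}
Fix a large integer $P$. By Fact \ref{init}, the server obtains $\theta_0$, $\tilde\J$ and $\tilde\J_j$ within $\delta_0:=2^{-P}$ of $\theta^\star$, $\J$ and $F_j'(\bu_j(\theta^\star))$. It then runs Algorithm \ref{alg} with $\delta_{t+1}=C_12^{-P}\delta_t$, where $C_1\ge1$ is a constant that does not depend on $P$.

\begin{algorithm}[t]
\caption{Iteration $t$ of the protocol.}\label{alg}
\begin{algorithmic}[1]
\State The server rounds $\bu_j(\theta_t)$ to a point $\tilde\bu_j$ of the grid of mesh $\delta_t$, and sends it to node $j$.
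\State Node $j$ rounds the selected coordinates of $2^PF_j(\tilde\bu_j)/\delta_t$ to integers, and sends them modulo $2^{P+C}$.
\State The server decodes them. It forms $\tilde\Psi$ from the selected coordinates of $\bv_j(\theta_t)-F_j(\tilde\bu_j)-\tilde\J_j(\bu_j(\theta_t)-\tilde\bu_j)$.
\State The server sets $\theta_{t+1}\leftarrow\theta_t-\tilde\J^{-1}\tilde\Psi$.
\end{algorithmic}
\end{algorithm}

Assume inductively that $|\theta_t-\theta^\star|\le\delta_t$. For $t=0$, Step 1 has a cost independent of $\eps$. For $t\ge1$, the point $\tilde\bu_j$ is within $C\delta_{t-1}\le C2^P\delta_t$ of its previous value. So it takes $P+C$ bits per coordinate.

In Step 2, $F_j(\tilde\bu_j)$ is within $C\delta_t$ of $\bv_j(\theta_t)$, which the server knows. So the residues determine the integers. By \eqref{count}, the iteration costs at most $\Gamma(P+C)$ bits.

Taylor's theorem and $\delta_t\le2^{-P}$ give
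\[
|\tilde\Psi-\J(\theta_t-\theta^\star)|\le C2^{-P}\delta_t .
\]
Hence $|\theta_{t+1}-\theta^\star|\le C_12^{-P}\delta_t$, which closes the induction. Each iteration gains at least $P-C$ bits of precision. On inputs that do not come from $\mathcal C$, the parties send arbitrary messages of the same lengths. This proves the following.

\begin{theorem}\label{upper}
For every large $P$, there is a $C_P$ independent of $\eps$ such that
\[
\Bits(\eps,p)\le\frac{P+C}{P-C}\,\Gamma T+C_P .
\]
\end{theorem}

\appendices

\section{Proof of Theorem \ref{main}}\label{app_main}
The upper bound follows from Theorem \ref{upper}, since $P$ is arbitrary.

For the lower bound, take a deterministic protocol of cost $\beta\le\Gamma T$ that succeeds with probability at least $c$ under a regular law, as in Section \ref{sec_prelim}. It has at most $2^\beta$ outputs, and each succeeds with probability at most $C\eps^D$. So $\beta\ge DT-C$. This settles the case in which some node has $\ell_j(m-r)\ge D$.

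Otherwise, choose a dominant profile for each node. With probability at least $c-C/T$, the protocol succeeds and the inequality of Lemma \ref{price} holds. Recall that $\Phi(a)\ge\max_ka_k$, and note that $\gamma_a\ge(2+\max_ka_k)^{-2q}$. The inequality therefore forces $a_k\le CT$ for all $k$. There are at most $T^C$ such tuples of profiles, and each has $\prod_j\gamma_{a^j}\ge T^{-C}$.

By \eqref{rect}, the probability that the protocol succeeds and a given such tuple is dominant is at most $T^CQ$. Take $T'=\lfloor T-C_2\log_2T\rfloor$ with $C_2$ large. By Lemma \ref{needed}, the tuples with $(m-r)\#\{k:a_k>T'\}<D$ account for probability at most $T^C2^{T'-T}\le1/T$.

So, for large $T$, there is an outcome in which the inequality of Lemma \ref{price} holds, all $a_k\le CT$, and $(m-r)\#\{k:a_k>T'\}\ge D$. For each $i\le T'$, the numbers $\#\{k:a_k^j\ge i\}$, $j\in[L]$, are then feasible. Hence $\sum_j\Phi(a^j)\ge(\Gamma-D)T'$, and
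\[
\beta\ge DT+(\Gamma-D)T'-C\log T\ge\Gamma T-C\log T .
\]

\section{Proof of Lemma \ref{small}}\label{app_small}
Renumber the columns so that the numbers $\Lambda_k:=|\bt_k|$ decrease. Columns with $\bt_k=0$ can be dropped. Put $\bxi_k:=\Hm_k^\top\bt_k/\Lambda_k$. The $\bxi_k$ and $\bb_k$ are independent, and have uniformly bounded densities and supports. For $i\le\min(\ell,r)$, put
\[
\Y_i:=\sum_{k\le i}\Lambda_k\bxi_k\bb_k^\top,\qquad \bXi_i:=\bXi-\sum_{k>i}\Lambda_k\bxi_k\bb_k^\top .
\]
The event of the lemma is $|\Y_i-\bXi_i|\le1$, for any one $i$. By (G1), there is a vector $\bv$ with $|\bv|\le C$ that is orthogonal to $\bb_1,\dots,\bb_{i-1}$ and has $\bb_i^\top\bv=1$. Then $\Y_i\bv=\Lambda_i\bxi_i$.

\emph{The case $e_i=d$.} Condition on all the $\bb_k$. The event forces $|\bxi_i-\bXi_i\bv/\Lambda_i|\le C/\Lambda_i$. This constraint involves only $\bxi_k$ with $k\ge i$. Given those with $k>i$, it has probability at most $C\jb{\bt_i}^{-d}$. Multiplying over $i$ proves the claim.

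\emph{The case $e_i=n-2i+1$.} We show that, given the columns $k>i$, the event confines $(\bxi_i,\bb_i)$ to a set of volume $C\jb{\bt_i}^{-e_i}$ that does not depend on the columns $k<i$. Multiplying over $i$ then proves the claim. We may assume that $\Lambda_i$ exceeds a large constant.

By \eqref{cond} and (G3), the vectors $\bxi_1,\dots,\bxi_i$ are uniformly linearly independent. So $\Y_i$ has rank $i$, and its $i$-th singular value is at least $c\Lambda_i$. There is also a vector $\bu$ with $|\bu|\le C$ that is orthogonal to $\bxi_1,\dots,\bxi_{i-1}$ and has $\bxi_i^\top\bu=1$. Then $\Y_i^\top\bu=\Lambda_i\bb_i$ and $\bu^\top\Y_i\bv=\Lambda_i$.

If the event is possible for the given $\bXi_i$, fix one value $\Y$ of $\Y_i$ for which it holds. Every other such value has $|\Y_i-\Y|\le2$. Thus, on the event,
\begin{equation}\label{near}
\bxi_i=\frac{\Y\bv}{\Lambda_i}+O(\Lambda_i^{-1}),\qquad \bb_i=\frac{\Y^\top\bu}{\Lambda_i}+O(\Lambda_i^{-1}).
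\end{equation}
Let $\bm S:=\Lambda_i\Y^\dagger$, where $\dagger$ is the pseudo-inverse. Then $\|\bm S\|\le C$, and $\Y\Y^\dagger\Y=\Y$ gives
\begin{equation}\label{slab}
\bb_i^\top\bm S\bxi_i=\frac{\bu^\top\Y\bv}{\Lambda_i}+O(\Lambda_i^{-1})=1+O(\Lambda_i^{-1}).
\end{equation}

By \eqref{near}, $\bb_i$ is within $C/\Lambda_i$ of the row space of $\Y$. This leaves it volume $C\Lambda_i^{-(r-i)}$. Fix such a $\bb_i$. The vector $\bm S^\top\bb_i$ lies in the range of $\Y$, and \eqref{slab} requires its length to be at least $c$. So $\bxi_i$ is within $C/\Lambda_i$ of a hyperplane in that range. This leaves it volume $C\Lambda_i^{-(d-i+1)}$. The two exponents add up to $n-2i+1$.

\section{Proof of Theorem \ref{finite}}\label{app_finite}
We follow Section \ref{sec_lower}, using an instance for which the constants can be tracked.

\emph{The instance.} Let $\Z=[\z_1,\dots,\z_r]$ be uniform on $[-1,1]^{d\times r}$. Let the columns of $\Xstar$ at each node cycle through those of $\left[\begin{smallmatrix}\I_r\\ \Z/n\end{smallmatrix}\right]$. Since $\|\Z/n\|\le1/2$, this matrix satisfies both conditions of the theorem. A fixed output succeeds on a set of $\Z$ of diameter at most $\eps':=3n^2\eps$.

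Fix the shared randomness and the $\A_k'$ so that the success probability is still at least $1/2$. The data of a node are then equivalent to $r$ \emph{blocks}. Block $i$ consists of $N:=m\ell/r\le d/2$ pairs $(\bh,y)$, with $\bh$ standard Gaussian in $\R^d$ and $y=\bh^\top\z_i$. Define $g$ and $f$ as before, with the ball replaced by the set where $|y|\le\|\bh\|_1$ for all pairs.

\emph{Smoothing.} Let $\Lambda=\eps^{-1/2}$. Let $\hat\psi$ be the trapezoid that equals $1$ on $[-\Lambda,\Lambda]$ and reaches $0$ at $\pm(2mq+1)\Lambda$. Writing $\psi$ as a difference of two multiples of Fej\'er kernels gives
\[
\|\psi\|_{L^1}\le1+\tfrac1{mq},\qquad\|\psi'\|_{L^1}\le Cmq\Lambda .
\]
Let $\mathcal L_i$ convolve every $y$ of block $i$ with $\psi$. For $S\subseteq[r]$, put
\[
f^S(\Z):=\E\Big[\prod_{i\in S}(1-\mathcal L_i)\prod_{i\notin S}\mathcal L_i\,g\ \Big|\ \Z\Big],
\]
so that $f=\sum_Sf^S$. We claim that
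\begin{equation}\label{fs}
\E|f^S|\le3\,(4d/\Lambda)^{d|S|/4}.
\end{equation}

Fix $\z_i$ for $i\notin S$, and average $\prod_{i\notin S}\mathcal L_ig$ over those blocks. The result $\bar g$ is bounded by $3$, and vanishes unless $|y|\le\|\bh\|_1$ for all remaining pairs. So $\E_{\bh}\int\bar g^2\,dy\le9(2d)^{N|S|}$.

For fixed vectors $\bh$, let $\mu$ be the law of the $y$'s in the blocks of $S$, weighted by the sign of $f^S(\Z)$. Let $\z_i'$ be an independent copy of $\z_i$. Each coordinate of $\z_i-\z_i'$ has density at most $1/2$, so
\[
\E_{\bh}|\hat\mu(\bt)|^2\le\prod_{i\in S}\E\,e^{-|\bt_i|^2|\z_i-\z_i'|^2/2}\le\prod_{i\in S}\Big(\frac2{|\bt_i|}\Big)^d .
\]
The multiplier of $\prod_{i\in S}(1-\mathcal L_i)$ takes values in $[0,1]$, and vanishes unless $\|\bt_i\|_\infty>\Lambda$ for all $i\in S$. The integral of $(2/|\bt_i|)^d$ over $\|\bt_i\|_\infty>\Lambda$ is at most $2^{N+d}\Lambda^{N-d}$. Plancherel's theorem, the Cauchy--Schwarz inequality and $N\le d/2$ now give \eqref{fs}.

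\emph{Few blocks are used at fine scales.} Put $\alpha=1/(2Lr)$ and $\gamma_S=\alpha^{|S|}(1-\alpha)^{r-|S|}$. These weights sum to one, so each node has a set $S_j$ with $f^{S_j}_{j,\pi_j}\ge\gamma_{S_j}f_{j,\pi_j}$ at $\Z$. Since $\Lambda\ge(nq)^{C/2}$, \eqref{fs} gives, for $S\ne\emptyset$,
\[
\Pr(\pi_j=\tau,\ S_j=S)\le\E|f^S_{j,\tau}|/\gamma_S\le\Lambda^{-d|S|/5}.
\]
Sum this over $j$, over $S\ne\emptyset$, and over the at most $2\Lambda^{d|S|/10}$ strings with $|\tau|\le|S|dT/20$. The total is at most $1/4$. Outside this event, $|\pi_j|\ge|S_j|dT/20$ for every $j$. If the cost is below $D^2T/(40m\ell)$, this implies
\begin{equation}\label{few}
N\sum_j|S_j|\le D/2 .
\end{equation}

\emph{This is too few.} Fix sets that satisfy \eqref{few}. There are at most $(Lr+1)^{D/2}$ choices, and each has $\prod_j\gamma_{S_j}\ge\alpha^{D/2}/2$.

Partition $[-1,1]^{d\times r}$ into cubes of side $\delta=1/\lceil\Lambda(nq)^{C_3}\rceil$, with $C_3$ a large absolute constant. For a pair in a block outside these sets, bound $|\psi(y-\bh^\top\z_i)|$ by its supremum over the cube that contains $\Z$. This defines a measure on $(\bh,y)$ that depends only on the cube. Its mass is at most
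\[
\|\psi\|_{L^1}+2\delta d\,\|\psi'\|_{L^1}\le1+\tfrac2{mq}.
\]
For a block in one of the sets, $1-\mathcal L_i$ is convolution with a measure of total variation at most $4$.

After normalizing these measures, the probability of success with the given sets is at most $C(4/\alpha)^{D/2}$ times the success probability in a modified experiment. In that experiment, given the cube and independent randomness, the inputs depend on $\Z$ through at most $D/2$ linear functionals. By Fubini's theorem, its success probability is at most $(2\sqrt D)^D(\eps'/\delta)^{D/2}$.

Summing over the choices of sets, the probability that the protocol succeeds and \eqref{few} holds is at most $((nq)^{C_4}\sqrt\eps)^{D/2}$, for an absolute $C_4$. This is below $1/4$ when $\eps\le(nq)^{-C}$. The total success probability is then below $1/2$, a contradiction.

\end{document}
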